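# Online Learning with Optimism and Asynchronous Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

When several agents learn together, a loss that has reached one of them may still be in transit to the next. We determine the price of such asynchronous delay for every compact convex play set, every norm, and every known feedback pattern with maximum delay $o(\sqrt T/\log^2T)$. A semidefinite program assigns the pattern an effective horizon $\rho^2$, and the minimax regret is asymptotically between $\sqrt{2/\pi}$ and $1$ times that of the undelayed game with $\rho^2$ rounds. The range of delays is optimal up to the logarithmic factor. The upper bound comes from a reduction that turns undelayed regret guarantees into optimistic, asynchronous ones while keeping every play feasible. For prediction with experts, we give an explicit self-tuned algorithm that is optimal up to a universal constant. For example, when each of the last $D$ losses is visible with probability one half, the minimax regret has order $D^{1/4}\sqrt T$, whereas earlier bounds give about $\sqrt{DT}$.

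## 1 Introduction

An online learner repeatedly picks a play $w_t$ from a convex set $W$ and is charged a convex loss $\ell_t(w_t)$ by an adversary. After $T$ rounds it is judged by $\mathrm{Regret}_T(u)=\sum_{t=1}^T(\ell_t(w_t)-\ell_t(u))$, its excess loss over a fixed competitor $u\in W$. An *optimistic* learner also receives a guess of each loss before it plays.

The cost of a constant feedback delay $D$ is well understood. It multiplies the minimax regret by $\sqrt{D+1}$ (Weinberger & Ordentlich, 2002). Flaspohler et al. (2021) attained this rate without tuning and showed how hints can lower it.

In a distributed system, however, different rounds are served by different agents. A loss known in round $t$ may be unknown in round $t+1$, and seeing one round's loss does not mean seeing everything that round saw. Existing analyses either count the missing losses (Hsieh et al., 2022) or cover the rounds by groups in which nothing is missing (Cesa-Bianchi et al., 2020; Gatmiry & Schneider, 2024). They are known to be tight only for special patterns. Li & Li (2026) showed that the covering bound can be arbitrarily loose. To our knowledge, the optimal regret on a constrained play set has remained unknown for general patterns, even with two experts and short delays.

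We settle this question for delays up to nearly $\sqrt T$ by showing that asynchrony acts as a change of clock. Our contributions are:

1. The minimax regret for every such pattern, play set, norm and sequence of hint accuracies, to within a factor $\sqrt{\pi/2}+o(1)\approx1.26$ (Thm. 2 and Cor. 3),
2. A reduction that transfers undelayed regret bounds, including adaptive ones, to optimistic learning under any pattern (Thm. 7),
3. An explicit self-tuned algorithm for $d$ experts, with a lower bound that matches it uniformly in $d$ (Thms. 8 and 9), and
4. The exact leading constant for two experts under bounded delay, and a proof that our range of delays is essentially the largest possible (Thm. 10 and Prop. 11).

Sec. 7 works out examples, including one with a polynomial improvement over the earlier bounds.

**Notation.** We write $[n]=\{1,\dots,n\}$, $g_I=\sum_{t\in I}g_t$, $a_+=\max(a,0)$ and $\operatorname{lg}n=\log_2(2n)$. The all-ones matrix is $J$, the identity is $\mathrm{Id}$, and $\circ$ is the entrywise product. We fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual $\|\cdot\|_*$. The set $W\subset\mathbb R^d$ is compact and convex, with diameter $\Delta>0$ and support function $\sigma(\theta)=\max_{u\in W}\langle\theta,u\rangle$. The map $\Pi$ returns a nearest point of $W$ in $\|\cdot\|$. For $H\succeq0$, let $\langle x,y\rangle_H=x^\top Hy$ and $\|x\|_H^2=\langle x,x\rangle_H$.

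## 2 Preliminaries: Asynchronous Feedback

A *pattern* $\mathcal S=(S_t)_{t\in[T]}$ lists the rounds $S_t\subseteq[t-1]$ whose feedback is available in round $t$. Both players know it in advance. Rounds $s<t$ are *linked* if $s\in S_t$ and *blind* otherwise. Any subset of the rounds inherits a pattern.

The pattern has *maximum delay at most $D$* if $t-s\le D$ for every blind pair. We set $\tau=D+1$ and cut $[T]$ into consecutive *cells* of $\tau$ rounds, the last possibly shorter. Rounds in distinct, nonadjacent cells are always linked.

In round $t$ the learner receives a hint $h_t$. It plays $w_t\in W$ as a function of $h_t$, the pairs $(g_s,h_s)_{s\in S_t}$, and a random seed shared by all rounds. Here $g_t\in\partial\ell_t(w_t)$, and $h_t$ is a guess of $g_t$ alone. We assume $\|g_t\|_*,\|h_t\|_*\le1$. Agents that relay everything they know are modeled by taking the transitive closure of $\mathcal S$.

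For accuracies $e\in(0,1]^T$, let $R(\mathcal S,e)$ be the minimax value of $\mathbb E\max_{u\in W}\mathrm{Regret}_T(u)$ when the adversary must keep $\|g_t-h_t\|_*\le e_t$. Taking $e\equiv1$ gives the game without hints, and we then omit $e$. Our upper bounds are deterministic and hold on every sequence. Our lower bounds use oblivious linear losses and zero hints.

The geometry enters through one number,
$$\Gamma=\sup_x\ \mathbb E\,\sigma\Big(\int_0^1x_z\,d\beta_z\Big)\in(0,\infty),$$
where $\beta$ is a scalar Brownian motion and $x$ ranges over its predictable processes with $\|x_z\|_*\le1$. The minimax regret $R^0_N$ of the undelayed game with $\lceil N\rceil$ rounds is $(1+o(1))\Gamma\sqrt N$ (see App. F). For $W=[-1,1]$, $\Gamma$ is the constant $\sqrt{2/\pi}$ of Cover (1965).

## 3 Online Learning with Optimism and Asynchronous Delay

### 3.1 Delay as a Change of Clock

A *kernel* for $\mathcal S$ is a symmetric matrix $K\succeq J$ with $K_{st}=0$ for every blind pair. The vector
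$$y_t=\textstyle\sum_{s<t}K_{st}g_s+K_{tt}h_t \tag{1}$$
can then be computed in round $t$. Expanding squares gives, for every $H\succeq0$,
$$2\sum_t\langle g_t,y_t\rangle_H=\mathcal E-\sum_tK_{tt}\|g_t-h_t\|_H^2, \tag{2}$$
where
$$\mathcal E=\sum_{s,t}K_{st}\langle g_s,g_t\rangle_H+\sum_tK_{tt}\|h_t\|_H^2\ \ge\ \Big\|\sum_tg_t\Big\|_H^2 .$$

A learner who moves against $y_t$ therefore earns the square of the summed gradients, which is the second-order term in a potential-based analysis. It pays $K_{tt}$ times the squared hint error in round $t$. Without delay one can take $K=J$, and every round has weight one. This suggests the principle behind our results:

> *An asynchronous game is an undelayed game in which round $t$ lasts $K_{tt}\|g_t-h_t\|_*^2$ units of time.*

Accordingly, we define the *effective horizon*
$$\rho(\mathcal S,e)^2=\min\Big\{\textstyle\sum_tK_{tt}e_t^2:\ K\text{ is a kernel for }\mathcal S\Big\}.$$
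This semidefinite program is a weighted relative of the theta function of Lovász (1979). Its dual, derived in App. B, describes the correlations available to the adversary.

**Lemma 1 (Dual form of $\rho$).** *We have $\rho^2=\max e^\top\Sigma e$, where $\Sigma\succeq0$ has unit diagonal and vanishes on linked pairs. If $\rho_j$ is the value of $\rho$ on cell $j$, then $\sum_j\rho_j^2\le\rho^2\le2\sum_j\rho_j^2$.*

Our main theorem, proved in App. F, separates the regret into a factor for the geometry and a factor for the pattern.

**Theorem 2 (Minimax regret).** *For every $\epsilon\in(0,1)$ there is a constant $C$, depending only on $\epsilon$, $W$ and the norm, such that for every horizon, every pattern of maximum delay at most $D=\tau-1$, and every $e$,*
$$(1-\epsilon)\sqrt{2/\pi}\;\Gamma\rho(\mathcal S,e)-C\tau\ \le\ R(\mathcal S,e)\ \le\ (1+\epsilon)\,\Gamma\rho(\mathcal S,e)+C\tau\operatorname{lg}^2\tau .$$

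Since $\rho(\mathcal S)\ge\sqrt T$, the additive terms are negligible over a wide range of delays.

**Corollary 3 (Effective horizon).** *Fix $W$ and the norm. Along any sequence of patterns with $T\to\infty$ and $D=o(\sqrt T/\log^2T)$,*
$$\sqrt{2/\pi}-o(1)\ \le\ R(\mathcal S)\big/R^0_{\rho(\mathcal S)^2}\ \le\ 1+o(1).$$

Thm. 2 also bears on the question of Flaspohler et al. (2021) about the relative value of hints for past and future losses. Its lower bound uses zero hints, so it holds even if all hints are public. Once each round has its own hint, showing it the hints of its blind predecessors can improve the leading term by at most the factor $\sqrt{\pi/2}$.

### 3.2 Kernel Corrections under Constraints

The difficulty in using (2) is that $y_t$ can be large, so the corrected play can leave $W$. A round that projects its play cannot report this to later rounds, and they cannot reconstruct it. We instead pay for every projection out of the energy $\mathcal E$. The next lemma, proved in App. C, makes this possible at almost no cost to the clock.

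**Lemma 4 (Tame kernels).** *Let $K$ be a kernel on at most $n$ rounds, and let $\epsilon\in(0,1]$. There is a kernel $\tilde K$, with strictly lower triangular part $L$, such that*
$$\tilde K_{tt}\le\min\big((1+\epsilon)^2K_{tt},\ 4n/\epsilon\big)\qquad\text{and}\qquad L^\top L\preceq8\epsilon^{-2}n\operatorname{lg}^2n\cdot\tilde K .$$

We call a convex $C^2$ function $\phi:\mathbb R^d\to\mathbb R$ an *$r$-stable potential* if, for all $\theta$ and $x$,
$$\nabla\phi(\theta)\in W\qquad\text{and}\qquad\nabla^2\phi(\theta+x)\preceq e^{\|x\|_*/r}\,\nabla^2\phi(\theta).$$
Consider a batch $I$ of at most $n$ rounds that all know a vector $\theta$. Let $y_t$ be given by (1) for a tame kernel $\tilde K$ on $I$. The *kernel correction* update is
$$w_t=\Pi\big(\nabla\phi(\theta)-(1+\epsilon)Hy_t\big)\qquad\text{with }H=\nabla^2\phi(\theta). \tag{KC}$$
The following bound is proved in App. D.

**Lemma 5 (KC batch bound).** *If $\phi$ is an $r$-stable potential with $r\ge40\epsilon^{-3}n\operatorname{lg}^2n$, then the KC plays satisfy*
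$$\sum_{t\in I}\langle g_t,w_t\rangle\le\phi(\theta)-\phi(\theta-g_I)+\frac{1+\epsilon}2\sum_{t\in I}\tilde K_{tt}\|g_t-h_t\|_H^2 .$$

**Related work.** Hsieh et al. (2022) obtain regret of order $\sqrt{T+\#\{\text{blind pairs}\}}$. Their optimistic method enlarges the step along the current hint, as the weight $K_{tt}$ does in (1). Gatmiry & Schneider (2024) split each loss among sets of mutually linked rounds and prove their bound tight, up to a constant, for transitive patterns with two experts. Kernels can be effective even when short windows contain no large set of that kind.

## 4 Reducing Asynchronous Learning to Undelayed Learning

Lem. 5 needs a stable potential. We show that every undelayed regret guarantee supplies one.

A *tree* is a finite sequence of vectors $x_i=x_i(\xi_1,\dots,\xi_{i-1})$ with $\|x_i\|_*\le1$, where the $\xi_i$ are independent uniform signs. Write $M=\sum_i\xi_ix_i$ and $Q=\sum_i\|x_i\|_*^2$. A function $B:W\times[0,N]\to\mathbb R$, nondecreasing in its second argument, is *admissible* if
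$$\mathbb E\sup_{u\in W}\big[\langle M,u\rangle-B(u,Q)\big]\le0\qquad\text{for every tree with }Q\le N\text{ surely}.$$
Suppose an undelayed learner guarantees $\mathrm{Regret}(u)\le B(u,\sum_t\|g_t\|_*^2)$ for all $u$ and all horizons. Then $B$ is admissible, because that learner has expected loss zero on the gradients $-\xi_ix_i$.

**Proposition 6 (Batched reduction).** *Suppose the rounds form consecutive batches of size at most $n$, and each round sees all earlier batches. Let $K$ be a kernel, let $B$ be admissible, and let $\epsilon\in(0,1]$. Some learner guarantees, for all $u\in W$,*
$$\mathrm{Regret}_T(u)\le B(u,v)+80\,\epsilon^{-3}d\,\Delta\,n\operatorname{lg}^2n$$
*whenever $v=(1+\epsilon)^4\sum_tK_{tt}\|g_t-h_t\|_*^2$ is at most $N$.*

A general pattern splits into two batched ones. For $k\ge2$ and $j\in[k]$, let $A_j$ be the union of the cells whose index is $j$ modulo $k$. Both $A_j$ and its complement satisfy the hypothesis of Prop. 6 with $n=k\tau$. Averaging over $j$ gives the next result. Both are proved in App. E.

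**Theorem 7 (Reduction to undelayed learning).** *Let $B:W\times[0,\infty)\to\mathbb R$ be nondecreasing and concave in its second argument. Suppose that for each horizon some undelayed learner guarantees $\mathrm{Regret}(u)\le B(u,\sum_t\|g_t\|_*^2)$ for all $u\in W$. Then for every pattern, kernel $K$ and $\epsilon\in(0,1]$, some learner guarantees, for all $u\in W$,*
$$\mathrm{Regret}_T(u)\le B\big(u,(1+\epsilon)V\big)+B(u,\epsilon V)+C_\epsilon\,d\,\Delta\,\tau\operatorname{lg}^2\tau ,$$
*where $V=\sum_tK_{tt}\|g_t-h_t\|_*^2$ and $C_\epsilon$ depends only on $\epsilon$.*

The base learner need not be stable or optimistic, and the new learner need not know $V$. The reduction constructs a potential by dynamic programming, so we make no claim about its running time.

**Related work.** Flaspohler et al. (2021) reduce delayed FTRL and mirror descent to their optimistic versions. Joulani et al. (2016) and Ryabchenko et al. (2026) bound delayed regret by a base learner's regret plus its drift, and Qiu et al. (2026) reduce delay to movement costs. These reductions concern a single learner whose information only grows.

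## 5 Self-tuned Learning with Experts

Let $W$ be the simplex in $\mathbb R^d$, with $d\ge2$ and $\|\cdot\|_*=\|\cdot\|_\infty$. Here an explicit potential replaces the factor $d$ of Thm. 7 by $\ln d$.

Choose a kernel on each cell, for example by restricting one kernel for the whole pattern, and denote its diagonal entries by $K_{tt}$. Tame it using Lem. 4 with $\epsilon=1$, and form $y_t$ within the cell by (1). For round $t$, let $P$ be the union of the earlier cells with the same parity as the current one. All of $P$ is visible. *Adaptive kernel Hedge* plays
$$w_{t,i}\ \propto\ \bar w_i\Big(1-\tfrac2\lambda\big(y_{t,i}-\langle\bar w,y_t\rangle\big)\Big)_+,\qquad \bar w_i\propto\exp(-g_{P,i}/\lambda), \tag{AKH}$$
where both vectors are normalized to sum to one and
$$\lambda=80\,\tau\operatorname{lg}^2\tau+\sqrt{\big(16\tau^2+\textstyle\sum_{s\in P}\tilde K_{ss}\|g_s-h_s\|_\infty^2\big)\big/\ln d}\ .$$
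The kernels come from semidefinite programs of size $\tau$, and AKH needs to know the pattern only through the end of the current cell. The next two results are proved in App. G.

**Theorem 8 (AKH regret).** *For all $u\in W$, the AKH plays satisfy*
$$\mathrm{Regret}_T(u)\le9\sqrt{\ln d\,\textstyle\sum_tK_{tt}\|g_t-h_t\|_\infty^2}+170\,\tau\operatorname{lg}^2\tau\,\ln d .$$

**Theorem 9 (Experts lower bound).** *There is a universal $c>0$ such that, for every pattern, every $e$ and every $d\ge2$,*
$$R(\mathcal S,e)\ge c\,\rho\,\min\big(\sqrt{\ln d},\ 1+\rho/\tau\big).$$

Thus $R(\mathcal S,e)=\Theta(\rho\sqrt{\ln d})$, with universal constants, whenever $\rho\ge\tau\operatorname{lg}^2\tau\sqrt{\ln d}$. Without hints, this covers every pattern with $\tau\operatorname{lg}^2\tau\le\sqrt{T/\ln d}$.

**Related work.** Tuning from hint errors that have already been observed follows the DUB and AdaHedgeD strategies of Flaspohler et al. (2021). Unlike those algorithms, AKH keeps two replicas, although this number does not grow with $D$.

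## 6 Sharpness of the Constants and of the Range

The gap between $\sqrt{2/\pi}$ and $1$ comes from rounding correlations to signs. Call a law on $\xi\in\{\pm1\}^T$ *fair* if $\mathbb E[\xi_t\mid(\xi_s)_{s\in S_t}]=0$ for every $t$, and define
$$\nu(\mathcal S,e)^2=\max_{\text{fair laws}}\ \mathbb E\Big(\sum_te_t\xi_t\Big)^2 .$$
App. F shows that $\sqrt{2/\pi}\,\rho\le\nu\le\rho$. On an interval, which is equivalent to two experts, $\nu$ gives the exact answer.

**Theorem 10 (Exact constant on an interval).** *Let $W=[-1,1]$ and fix $D$. As $T\to\infty$, uniformly over patterns of maximum delay at most $D$,*
$$R(\mathcal S)=(1+o(1))\sqrt{2/\pi}\;\nu(\mathcal S).$$

Our restriction on the delay cannot be relaxed beyond order $\sqrt T$.

**Proposition 11 (Failure beyond $\sqrt T$).** *There is a universal $c>0$ with the following property. For every $A\ge1$, there are patterns with arbitrarily large $T$ for which $D\le A\sqrt T$ and $\rho\le2\sqrt T$, while the minimax regret with two experts is at least $cA\sqrt T$.*

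Both results are proved in App. H.

**Related work.** Prop. 11 rests on the construction of Li & Li (2026), in which reversing every observation turns linear regret into sublinear regret. Since $\rho$ is invariant under reversal, Cor. 3 shows that this effect requires long delays. Within its range, reversal changes the regret by a factor of at most $\sqrt{\pi/2}+o(1)$.

## 7 Examples

**Constant delay.** Suppose $\tau$ divides $T$. The kernel $K_{st}=\tau\,\mathbb I[s\equiv t\bmod\tau]$ gives $\rho^2\le\tau T$, and Lem. 1 gives equality. Repeating each loss throughout a cell forces regret $\tau R^0_{T/\tau}\sim\Gamma\rho$ as $T/\tau\to\infty$. So the upper constant in Thm. 2 is attained.

**Periodic delay.** Let a single learner face the delays $2,0,0,2,0,0,\dots$, with $T$ divisible by $3$. Within each triple, only the last two rounds are linked. A triple contributes $(1+\sqrt2)^2$ to $\rho^2$ and $3+2\,\mathbb E|\xi_2+\xi_3|=5$ to $\nu^2$. By Thm. 10 the regret on $[-1,1]$ is asymptotic to $\sqrt{10T/(3\pi)}$. So the upper constant is not always attained.

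**Random visibility.** Link each pair with $0<t-s\le D$ independently with probability $1/2$, and link all more distant pairs. The adversary sees the resulting pattern. The next result is proved in App. I.

**Proposition 12 (Random visibility).** *There are universal $c,C>0$ such that, if $T\ge2$ and $C\ln T\le D<T$, the following hold with probability at least $1-1/T$.*

1. *We have $\frac14\tau^{1/4}\sqrt T\le\rho\le3\tau^{1/4}\sqrt T$.*
2. *The regret bound of Gatmiry & Schneider (2024) is at least $c\sqrt{DT/\ln T}$.*
3. *AKH can be run with $K_{tt}=1+3\sqrt\tau$ in such a way that round $t$ uses no part of the pattern except $S_t$.*

For a fixed geometry and $D=\lceil T^{0.6}\rceil$, the minimax regret is therefore $\Theta(T^{0.65})$. Both the counting bound and the covering bound are of order $T^{0.8}$, up to logarithms.

## 8 Conclusion

For delays up to nearly $\sqrt T$, a feedback pattern and a sequence of hint accuracies affect the minimax regret through one computable number, up to a factor $\sqrt{\pi/2}$. That number is the same for every play set and norm. The proof pays for the constraint by combining tame kernels with stable potentials.

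Three questions remain open: the exact constant in a general geometry, the necessity of the factor $\operatorname{lg}^2\tau$, and the best guarantee when an adversary reveals the pattern one round at a time.

## A Extended Literature Review

**Variable delays.** For a single learner, Joulani et al. (2013) extended replication to variable delays, and Quanrud & Khashabi (2015) obtained bounds in terms of the total delay. The model with arbitrary sets $S_t$ is that of Hsieh et al. (2022) and Gatmiry & Schneider (2024). The latter also use signs of correlated Gaussians in their lower bounds.

**Semidefinite tools.** The set $\mathcal Q$ in App. C is the theta body of Grötschel et al. (1986). Maximizing a sum of logarithms over such a body comes from graph entropy (Csiszár et al., 1990). The dyadic decomposition in App. C is the classical Rademacher–Menshov device. The factor $2/\pi$ comes from the rounding argument of Nesterov (1998).

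**Potentials.** Building a potential from a martingale inequality is Burkholder's method, developed for online learning by Foster et al. (2018). Our stability condition is a form of the generalized self-concordance of Bach (2010). The smoothing density in App. E is that of Hardt & Talwar (2010). Brownian limits of prediction games are studied by Drenska & Kohn (2020), among others.

## B Proof of Lem. 1: Dual form of $\rho$

The maximization has a compact feasible set containing the positive definite matrix $\mathrm{Id}$. Hence strong duality holds and both optima are attained. The dual minimizes $\operatorname{tr}Y$ over symmetric $Y\succeq ee^\top$ that vanish on blind pairs. The substitution $K_{st}=Y_{st}/(e_se_t)$ gives the definition of $\rho^2$.

The direct sum of the optimal matrices of the cells is feasible, which proves $\sum_j\rho_j^2\le\rho^2$. For the other inequality, write an optimal $\Sigma$ as the Gram matrix of unit vectors $v_t$, and let $X_j$ be the sum of $e_tv_t$ over cell $j$. Then $\|X_j\|_2\le\rho_j$, and the $X_j$ of equal parity are orthogonal. So $\|\sum_jX_j\|_2^2\le2\sum_j\rho_j^2$. ∎

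## C Proof of Lem. 4: Tame kernels

**Step 1: Bounding the operator norm.** Let $\mathcal Q$ be the set of vectors $(\langle c,u_t\rangle^2)_t$, where $c$ and the $u_t$ are Euclidean unit vectors and $u_s\perp u_t$ for blind pairs. It is compact because dimension $n+1$ suffices.

It is also convex. Suppose $(c,u)$ and $(c',u')$ realize $q$ and $q'$, with signs chosen so that $\langle c,u_t\rangle,\langle c',u'_t\rangle\ge0$. Then $\bar q=\alpha q+(1-\alpha)q'$ is realized by
$$\bar c=(\sqrt\alpha\,c,\ \sqrt{1-\alpha}\,c'),\qquad\bar u_t=\big(\sqrt{\alpha q_t}\,u_t,\ \sqrt{(1-\alpha)q'_t}\,u'_t\big)\big/\sqrt{\bar q_t},$$
taking $\bar u_t=(u_t,0)$ if $\bar q_t=0$.

Write $K-J$ as the Gram matrix of vectors $b_t$. The choice $c=(1,0)$ and $u_t=(1,b_t)/\sqrt{K_{tt}}$ shows that $q^K=(1/K_{tt})_t$ lies in $\mathcal Q$. Let $q^\circ$ maximize $\sum_t\ln q_t$ over $\mathcal Q$. It is positive, and first-order optimality gives
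$$\textstyle\sum_tq_t/q^\circ_t\le n\qquad\text{for all }q\in\mathcal Q. \tag{3}$$

Now let $(c,u)$ realize $\hat q=(q^K+\epsilon q^\circ)/(1+\epsilon)$. Put $a_t=u_t/\langle c,u_t\rangle$, and let $K'$ be the Gram matrix of the $a_t$. Since $\langle c,a_t\rangle=1$, Cauchy–Schwarz gives $K'\succeq J$. So $K'$ is a kernel with $K'_{tt}=1/\hat q_t\le(1+\epsilon)K_{tt}$.

For any unit vector $z$, the vector $(\langle z,u_t\rangle^2)_t$ also lies in $\mathcal Q$. By (3),
$$\sum_t\langle z,a_t\rangle^2=\sum_t\frac{\langle z,u_t\rangle^2}{\hat q_t}\le\frac{1+\epsilon}\epsilon\,n\le\frac{2n}\epsilon . \tag{4}$$
Equivalently, $K'\preceq(2n/\epsilon)\,\mathrm{Id}$. A kernel with these two bounds can be found by semidefinite programming, and Step 2 uses nothing else about $K'$.

**Step 2: Controlling prefixes.** Number the rounds from $1$, and let $m=\max(1,\lceil\log_2n\rceil)\le\operatorname{lg}n$. For $0\le j<m$, let $\mathcal P_j$ partition the rounds according to the value of $\lfloor(t-1)/2^j\rfloor$. Let $E^{(j)}_{st}$ indicate that $s$ and $t$ share a part of $\mathcal P_j$. Define
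$$\tilde K=K'\circ\Big(J+\frac\epsilon m\sum_jE^{(j)}\Big).$$
Its diagonal is $(1+\epsilon)K'_{tt}$, which satisfies both claimed bounds. For a real vector $x$, let $Z_P=\sum_{s\in P}x_sa_s$. Then
$$x^\top\tilde Kx=x^\top K'x+\frac\epsilon m\sum_j\sum_{P\in\mathcal P_j}\|Z_P\|_2^2, \tag{5}$$
so $\tilde K$ is a kernel.

The binary expansion of $t-1$ splits $[t-1]$ into parts $P_j(t)\in\mathcal P_j$, at most one for each $j$. Take $P_j(t)=\emptyset$ when digit $j$ is zero. A round $s\in P_j(t)$ shares a part of $\mathcal P_i$ with $t$ exactly when $i>j$. Therefore
$$(Lx)_t=\sum_j\omega_j\langle a_t,Z_{P_j(t)}\rangle\qquad\text{with }\omega_j=1+\epsilon\,\frac{m-1-j}m\le2 .$$
Applying Cauchy–Schwarz, (4) and (5) in turn,
$$\|Lx\|_2^2\le4m\sum_j\sum_{P\in\mathcal P_j}\sum_t\langle a_t,Z_P\rangle^2\le\frac{8mn}\epsilon\sum_j\sum_{P\in\mathcal P_j}\|Z_P\|_2^2\le\frac{8m^2n}{\epsilon^2}\,x^\top\tilde Kx .\qquad∎$$

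## D Proof of Lem. 5: KC batch bound

Let $\bar w=\nabla\phi(\theta)$. For $\|x\|_*\le1$, the inclusion $\nabla\phi\in W$ and stability give
$$\sigma(x)-\langle x,\bar w\rangle\ \ge\ \int_0^\infty x^\top\nabla^2\phi(\theta+zx)\,x\,dz\ \ge\ \int_0^\infty e^{-z/r}\|x\|_H^2\,dz=r\|x\|_H^2 .$$
The dual formula for the distance to a convex set now shows that, for every $y$,
$$\operatorname{dist}(\bar w+Hy,W)=\max_{\|x\|_*\le1}\big[\langle x,\bar w+Hy\rangle-\sigma(x)\big]\le\sup_x\big[\|x\|_H\|y\|_H-r\|x\|_H^2\big]\le\frac{\|y\|_H^2}{4r}. \tag{6}$$

Let $\mathcal E$ be the energy in (2) for $\tilde K$, and let $\mathcal V=\sum_{t\in I}\tilde K_{tt}\|g_t-h_t\|_H^2$. Applying Lem. 4 to each coordinate of the vectors $H^{1/2}g_t$ gives
$$\sum_t\|y_t\|_H^2\le2\sum_t\Big\|\sum_{s<t}\tilde K_{st}g_s\Big\|_H^2+2\sum_t\tilde K_{tt}^2\|h_t\|_H^2\le16\epsilon^{-2}n\operatorname{lg}^2n\cdot\mathcal E .$$
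Since $\|g_t\|_*\le1$ and $(1+\epsilon)^2\le4$, (6) shows that the projections add at most $r^{-1}\sum_t\|y_t\|_H^2\le0.4\,\epsilon\,\mathcal E$ to the loss. By (2),
$$\sum_{t\in I}\langle g_t,w_t\rangle\le\langle g_I,\bar w\rangle-\Big(\frac12+\frac\epsilon{10}\Big)\mathcal E+\frac{1+\epsilon}2\,\mathcal V .$$
Finally, $\|g_I\|_*\le n$ and $\|g_I\|_H^2\le\mathcal E$, so Taylor's theorem and stability give
$$\langle g_I,\bar w\rangle\le\phi(\theta)-\phi(\theta-g_I)+\tfrac12e^{n/r}\mathcal E .$$
As $n/r\le\epsilon/40$, we have $\frac12e^{n/r}\le\frac12+\frac\epsilon{10}$, and the claim follows. ∎

## E Proofs of Prop. 6 and Thm. 7: The reduction

If $X$ has mean zero, translating $W$ to contain the origin shows that $\mathbb E\sigma(X)\le\Delta\,\mathbb E\|X\|_*$. By John's theorem, some Euclidean norm satisfies $|x|\le\|x\|_*\le\sqrt d\,|x|$. Orthogonality of martingale increments therefore gives, for every tree,
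$$\mathbb E\sigma(M)\le\Delta\sqrt{d\,\mathbb EQ}. \tag{7}$$
The same bound holds for $M=\int x_z\,d\beta_z$ with $Q=\int\|x_z\|_*^2\,dz$.

**Lemma 13 (Stable potentials from admissible bounds).** *Let $B$ be admissible and $r>0$. There is a function $\Phi:\mathbb R^d\times[0,N]\to\mathbb R$ such that:*

1. *each $\Phi(\cdot,v)$ is an $r$-stable potential;*
2. *$\Phi(\theta,v)\ge\langle\theta,u\rangle-B(u,v)$ for all $u\in W$;*
3. *$\Phi(0,0)\le2d\Delta r$;*
4. *if $\|x\|_*=1$ and $0\le a\le N-v$, then $\Phi(\theta,v+a)\le\Phi(\theta,v)-\frac a2e^{-a/r^2}x^\top\nabla^2\Phi(\theta,v)x$.*

*Proof.* For $v\in(-\infty,N]$, define
$$F(\theta,v)=\sup_{u\in W}\big[\langle\theta,u\rangle-B(u,v_+)\big],\qquad\Phi_0(\theta,v)=\sup\ \mathbb EF(\theta+M,v+Q),$$
where the last supremum is over trees with $v+Q\le N$. The function $\Phi_0$ is convex in $\theta$, nonincreasing in $v$, and at least $F$. It also satisfies
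$$\Phi_0(\theta+x,v)\le\Phi_0(\theta,v)+\sigma(x). \tag{8}$$
Joining two trees below a new root shows that, if $\|x\|_*\le1$ and $v+\|x\|_*^2\le N$,
$$\tfrac12\Phi_0(\theta+x,v+\|x\|_*^2)+\tfrac12\Phi_0(\theta-x,v+\|x\|_*^2)\le\Phi_0(\theta,v). \tag{9}$$

We next bound $\Phi_0(0,-a)$ for $a\ge0$. Take a tree with $Q\le N+a$, and let $Q_i=\sum_{j\le i}\|x_j\|_*^2$. Choose predictable $c_i\in[0,1]$ with $c_i^2\|x_i\|_*^2=(Q_i-a)_+-(Q_{i-1}-a)_+$. The tree $(c_ix_i)$ has squared norms summing to $(Q-a)_+$. Since $(1-c_i)^2\le1-c_i^2$, the tree $((1-c_i)x_i)$ has squared norms summing to at most $a$. Now use $F(\theta+x,v)\le F(\theta,v)+\sigma(x)$, admissibility for the first tree, and (7) for the second. This gives
$$\Phi_0(0,-a)\le\Delta\sqrt{da}. \tag{10}$$
In particular, $\Phi_0$ is finite and Lipschitz in $\theta$.

Let $Z$ have density $p(z)\propto e^{-\|z\|_*/r}$, so that $\mathbb EZ=0$ and $\mathbb E\|Z\|_*=dr$. Let $Y$ be an independent exponential variable with mean $r^2$ and density $f$. Define
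$$\Phi(\theta,v)=\mathbb E\,\Phi_0(\theta+Z,\ v-Y).$$
Claim 2 follows from monotonicity and Jensen's inequality. By (8) and (10), $\Phi(0,0)\le\Delta dr+\Delta\sqrt d\,r$, which gives claim 3.

For claim 1, note that $\Phi(\cdot,v)$ is the convolution of a convex Lipschitz function with $p$. Each second derivative is the convolution of a bounded function with an integrable weak derivative of $p$, and is therefore continuous. Inequality (8) passes to $\Phi$ and gives $\nabla\Phi\in W$.

Write $\delta_x\phi(\theta)=\phi(\theta+x)+\phi(\theta-x)-2\phi(\theta)$. Then $\delta_x\Phi$ is the integral of the nonnegative function $\delta_x\Phi_0$ against shifts of $p$ and $f$. These densities satisfy $p(z-x')\le e^{\|x'\|_*/r}p(z)$ and $f(y+a)\ge e^{-a/r^2}f(y)$ for $a\ge0$. Hence
$$\delta_x\Phi(\theta+x',v)\le e^{\|x'\|_*/r}\delta_x\Phi(\theta,v),\qquad\delta_x\Phi(\theta,v+a)\ge e^{-a/r^2}\delta_x\Phi(\theta,v). \tag{11}$$
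Letting $x$ shrink to zero along a fixed direction in the first inequality proves stability.

For claim 4, inequality (9) also passes to $\Phi$. For a unit vector $x$ and $\alpha\in(0,1]$, it reads
$$\Phi(\theta,v+\alpha^2)\le\Phi(\theta,v)-\tfrac12\delta_{\alpha x}\Phi(\theta,v+\alpha^2).$$
Apply this $k$ times with $\alpha^2=a/k$, and use the second inequality in (11). We obtain
$$\Phi(\theta,v+a)\le\Phi(\theta,v)-\tfrac k2e^{-a/r^2}\delta_{\alpha x}\Phi(\theta,v).$$
Claim 4 follows as $k\to\infty$. ∎

**Proof of Prop. 6.** Take $r=40\epsilon^{-3}n\operatorname{lg}^2n$ and the function $\Phi$ of Lem. 13. The restriction of $K$ to each batch $I_b$ is a kernel, which we tame by Lem. 4. Starting from $(\theta_1,v_1)=(0,0)$, play KC on $I_b$ with the potential $\Phi(\cdot,v_b)$ at $\theta_b$. Then update
$$\theta_{b+1}=\theta_b-g_{I_b},\qquad v_{b+1}=v_b+a_b,\qquad a_b=(1+\epsilon)^2\sum_{t\in I_b}\tilde K_{tt}\|g_t-h_t\|_*^2 .$$
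Every round of $I_b$ can compute $(\theta_b,v_b)$. By Lem. 4 the final clock value is at most $v$, so under the hypothesis it never exceeds $N$.

Lem. 4 also gives $a_b\le64n^2/\epsilon$, and hence $a_b/r^2+n/r\le\epsilon/25+\epsilon/40\le\ln(1+\epsilon)$. Let $\eta_b=\max_{\|x\|_*=1}x^\top\nabla^2\Phi(\theta_b,v_b)x$. Lem. 5 gives
$$\sum_{t\in I_b}\langle g_t,w_t\rangle\le\Phi(\theta_b,v_b)-\Phi(\theta_{b+1},v_b)+\frac{a_b\eta_b}{2(1+\epsilon)} .$$
Claim 4 at $\theta_{b+1}$, together with stability, gives
$$\Phi(\theta_{b+1},v_b)-\Phi(\theta_{b+1},v_{b+1})\ge\frac{a_b\eta_b}2\,e^{-a_b/r^2-n/r}\ge\frac{a_b\eta_b}{2(1+\epsilon)} .$$
So the linearized loss on $I_b$ is at most $\Phi(\theta_b,v_b)-\Phi(\theta_{b+1},v_{b+1})$. Summing and using claims 2 and 3 yields $\sum_t\langle g_t,w_t-u\rangle\le B(u,v)+2d\Delta r$. By convexity, the left side bounds the regret. ∎

**Proof of Thm. 7.** Let $k=\lceil2/\epsilon\rceil$. For each $j\in[k]$, run Prop. 6 separately on $A_j$ and on its complement, with accuracy $\epsilon/6$ and $N=8\operatorname{tr}K$. Note that $(1+\epsilon/6)^4\le1+\epsilon$. If $V_j$ is the part of $V$ contributed by $A_j$, the linearized regret of this pair of learners is at most
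$$B\big(u,(1+\epsilon)V\big)+B(u,2V_j)+C_\epsilon\,d\,\Delta\,\tau\operatorname{lg}^2\tau .$$
Play the average of the $k$ resulting plays, and feed the observed subgradient to every copy. Since $\sum_jV_j=V$, concavity bounds the average of the middle terms by $B(u,2V/k)\le B(u,\epsilon V)$. ∎

## F Proof of Thm. 2: Minimax regret

### F.1 Upper bound

Let $\Gamma_N$ be the supremum of $\mathbb E\sigma(M)$ over trees with $Q\le N$. The constant function $\Gamma_N$ is admissible on $[0,N]$.

**Lemma 14 (Trees and Brownian motion).** *For $N>0$, $\Gamma_N\le\Gamma\sqrt N+\Delta\sqrt d\,N^{1/4}$.*

*Proof.* By continuity, we may assume that no vector of the tree is zero. Set $\zeta_0=0$. Let $\zeta_i$ be the first time after $\zeta_{i-1}$ at which $\beta$ has moved by $\|x_i\|_*$, and let $\xi_i$ be the sign of that move. Then $M=\int_0^\infty\hat x_z\,d\beta_z$, where $\hat x=x_i/\|x_i\|_*$ on $(\zeta_{i-1},\zeta_i]$ and $\hat x=0$ after the final time $\zeta$.

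Given the past, $\zeta_i-\zeta_{i-1}$ has mean $\|x_i\|_*^2$ and variance $\frac23\|x_i\|_*^4\le\|x_i\|_*^2$. Thus $\mathbb E(\zeta-Q)^2\le N$, and so $\mathbb E(\zeta-N)_+\le\sqrt N$.

Split the integral at time $N$ and use the subadditivity of $\sigma$. The first part contributes at most $\Gamma\sqrt N$ by Brownian scaling. The second contributes at most $\Delta\sqrt d\,N^{1/4}$ by (7). ∎

Fix $\eta\in(0,1]$ and $k\ge2$. Take a kernel attaining $\rho$, and an index $j$ with $\sum_{t\in A_j}K_{tt}e_t^2\le\rho^2/k$. Let $N=(1+\eta)^4\rho^2$. Apply Prop. 6 with accuracy $\eta$, using the bound $\Gamma_{N/k}$ on $A_j$ and the bound $\Gamma_N$ on its complement. By Lem. 14,
$$R(\mathcal S,e)\le(1+\eta)^2(1+k^{-1/2})\,\Gamma\rho+4\Delta\sqrt{d\rho}+160\,\eta^{-3}d\,\Delta\,k\tau\operatorname{lg}^2(k\tau).$$
Choose $\eta$ and $k$ so that the coefficient of $\Gamma\rho$ is at most $1+\epsilon/2$. The middle term is at most $\frac\epsilon2\Gamma\rho+8d\Delta^2/(\epsilon\Gamma)$. This proves the upper bound.

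### F.2 Lower bound

**Lemma 15 (Fair signs).** *We have $\sqrt{2/\pi}\,\rho\le\nu\le\rho$. Moreover, for fixed $W$ and norm, $\liminf R(\mathcal S,e)/\nu\ge\Gamma$ along any sequence of instances with $\nu/\tau\to\infty$.*

*Proof.* The second-moment matrix of a fair law is feasible in Lem. 1, so $\nu\le\rho$.

Next, take a centered Gaussian vector with the optimal covariance $\Sigma$, and let $\xi$ be its sign vector. Coordinate $t$ is uncorrelated with the coordinates in $S_t$, hence independent of them jointly, so the law of $\xi$ is fair. We have $\mathbb E\xi_s\xi_t=\frac2\pi\arcsin\Sigma_{st}$. The Taylor coefficients of $\arcsin z-z$ are nonnegative, so the Schur product theorem gives $\nu^2\ge\frac2\pi e^\top\Sigma e$.

We prove the second claim in three steps.

*Independent blocks.* Fix $k\ge2$ and an optimal fair law. Let $X_j$ be the sum of $e_t\xi_t$ over cell $j$. Nonadjacent cells are uncorrelated, so
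$$\nu^2=\sum_j\mathbb EX_j^2+2\sum_j\mathbb EX_jX_{j+1}.$$
The last term is at most $\nu^2$, so some residue class of $j$ modulo $k$ contributes at most $\nu^2/k$ to it. Cut the rounds after each cell in that class, and draw the resulting blocks independently from their marginal laws. Each marginal is fair for its inherited pattern. The block sums are independent, centered and bounded by $k\tau$, and their total variance is $V\ge(1-1/k)\nu^2$.

*A discrete control.* Fix $\eta>0$. There are an integer $n$ and continuous maps $x_i$ from $\mathbb R^{i-1}$ to the unit ball of $\|\cdot\|_*$ such that, for independent standard Gaussians $\gamma_i$,
$$\mathbb E\,\sigma\Big(n^{-1/2}\sum_{i=1}^n\gamma_i\,x_i(\gamma_1,\dots,\gamma_{i-1})\Big)\ge\Gamma-\eta. \tag{12}$$
To see this, consider processes that are constant on each interval of a dyadic grid and depend only on the earlier grid increments. They form increasing subspaces whose union is dense in the predictable $L^2$ space. Projection onto each subspace is a conditional expectation, so it preserves the unit ball, as does a subsequent mollification. The Itô isometry and the Lipschitz continuity of $\sigma$ then give (12).

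*The adversary.* Group consecutive blocks into $n$ phases, each with variance within $(k\tau)^2$ of $V/n$. Let $\hat\gamma_i$ be $\sqrt{n/V}$ times the sum of $e_t\xi_t$ over phase $i$. In that phase, use zero hints and the gradients
$$g_t=-e_t\,\xi_t\,x_i(\hat\gamma_1,\dots,\hat\gamma_{i-1}).$$
Condition on the seed, the earlier blocks, and the signs of the current block that are visible to round $t$. This fixes $w_t$ and $x_i$ and leaves $\xi_t$ centered. Every learner therefore has expected loss zero, and expected regret
$$\sqrt V\ \mathbb E\,\sigma\Big(n^{-1/2}\sum_i\hat\gamma_i\,x_i(\hat\gamma_1,\dots,\hat\gamma_{i-1})\Big).$$
As $\nu/\tau\to\infty$, Lindeberg's theorem shows that $\hat\gamma$ converges in law to $\gamma$. The integrand is a continuous function of $\hat\gamma$ and is bounded in $L^2$, so the expectation converges to the left side of (12). Hence $\liminf R/\nu\ge\sqrt{1-1/k}\,(\Gamma-\eta)$ for $\eta<\Gamma$. Let $k\to\infty$ and $\eta\to0$. ∎

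By Lem. 15, there is a constant $C'$ such that $R\ge(1-\epsilon)\Gamma\nu$ whenever $\nu\ge C'\tau$. Otherwise $R\ge0\ge\Gamma\nu-\Gamma C'\tau$. Since $\nu\ge\sqrt{2/\pi}\,\rho$, this completes the proof of Thm. 2.

Without delay or hints, $\nu=\rho=\sqrt T$. Lem. 15 and the upper bound then give $R^0_N=(1+o(1))\Gamma\sqrt N$, and Cor. 3 follows. ∎

## G Proofs of Thms. 8 and 9: Experts

**Proof of Thm. 8.** Let $\phi_\lambda(\theta)=\lambda\ln\big(\frac1d\sum_ie^{\theta_i/\lambda}\big)$, with gradient $\bar w$. Its Hessian satisfies
$$x^\top\nabla^2\phi_\lambda(\theta)x=\frac1\lambda\min_{c\in\mathbb R}\sum_i\bar w_i(x_i-c)^2\le\frac{\|x\|_\infty^2}\lambda .$$
Shifting $\theta$ by $x'$ multiplies each $\bar w_i$ by at most $e^{2\|x'\|_\infty/\lambda}$, so $\phi_\lambda$ is $(\lambda/2)$-stable. If the coordinates of $z$ sum to one, then $z_+/\|z_+\|_1$ is an $\ell_1$-nearest point of the simplex. Hence AKH is KC with $\epsilon=1$ and $n=\tau$, and Lem. 5 applies.

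Consider the cells of one parity, numbered $b=1,\dots,l$. Let $V_b$ be the sum of $\tilde K_{tt}\|g_t-h_t\|_\infty^2$ over cell $b$, and let $V=\sum_bV_b$. Since $V_b\le16\tau^2$, we have $\lambda_b^2\ge(V_1+\dots+V_b)/\ln d$. This gives $\sum_bV_b/\lambda_b\le2\sqrt{V\ln d}$.

The function $\phi_\lambda$ is nonincreasing in $\lambda$, vanishes at zero, and is at least $\sigma-\lambda\ln d$. The $\lambda_b$ are nondecreasing, so summing Lem. 5 bounds the regret on these cells by
$$\lambda_l\ln d+\sum_b\frac{V_b}{\lambda_b}\le3\sqrt{V\ln d}+80\,\tau\operatorname{lg}^2\tau\ln d+4\tau\sqrt{\ln d}.$$
Add the two parities, and use $\tilde K_{tt}\le4K_{tt}$, $3\sqrt8\le9$ and $8\sqrt{\ln d}\le10\ln d$. ∎

**Proof of Thm. 9.** Write an optimal $\Sigma$ as the Gram matrix of unit vectors $v_t$. Let $\bar v=\rho^{-1}\sum_te_tv_t$ and $\mu_t=\langle\bar v,v_t\rangle$, so that $\sum_te_t\mu_t=\rho$. Each $\mu_t$ is nonnegative, since otherwise negating $v_t$ would increase the objective. At most $2\tau$ of the vectors $v_s$ are not orthogonal to $v_t$, so $\mu_t\le\min(1,2\tau/\rho)$.

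Draw independent standard Gaussian vectors $G_1,\dots,G_d$, and set $g_{t,i}=-e_t\operatorname{sign}\langle G_i,v_t\rangle$. Each $g_t$ is centered and independent of $(g_s)_{s\in S_t}$, so every learner has expected loss zero.

Compare with the expert that maximizes $\langle G_i,\bar v\rangle$, and call this maximum $Z$. The expected regret is at least $\sum_te_t\,\mathbb Ef_t(Z)$, where
$$f_t(z)=\mathbb E\operatorname{sign}\big(\mu_tz+\sqrt{1-\mu_t^2}\,\gamma\big)$$
and $\gamma$ is standard Gaussian. The function $f_t$ is odd and nondecreasing. For $z\ge0$, the density of $Z$ at $z$ is at least its density at $-z$.

Choose $z_0$ with $\Pr(\gamma\ge z_0)=1/(2d)$, so that $z_0$ is at least a universal multiple of $\sqrt{\ln d}$. Then
$$\mathbb Ef_t(Z)\ge f_t(z_0)\big(\Pr(Z\ge z_0)-\Pr(Z\le-z_0)\big)\ge\Pr(|\gamma|\le\mu_tz_0)\Big(1-e^{-1/2}-\frac1{16}\Big).$$
This is at least a universal multiple of $\min(1,\mu_t\sqrt{\ln d})\ge\frac13\mu_t\min(1+\rho/\tau,\sqrt{\ln d})$. Multiply by $e_t$ and sum over $t$. ∎

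## H Proofs of Thm. 10 and Prop. 11: Sharpness

**Proof of Thm. 10.** Since $\nu\ge\sqrt T$, Lem. 15 gives the lower bound.

For the upper bound, fix $\epsilon\in(0,1]$ and $k\ge2$, and let $n=k\tau$. On a batch $I$ of at most $n$ rounds, the value $\nu_I^2$ is a finite linear program. Its dual provides functions $y_t$ of the signs in $S_t\cap I$ such that
$$\xi_I^2\le\nu_I^2+2\sum_{t\in I}\xi_ty_t\qquad\text{for all sign vectors }\xi .$$
Extend each $y_t$ multilinearly. Averaging over independent signs with means $g_t$ and applying Jensen's inequality gives $g_I^2\le\nu_I^2+2\sum_tg_ty_t$ for all $g\in[-1,1]^I$. There are finitely many patterns on at most $n$ rounds, so $|y_t|\le Y$ for some $Y$ depending only on $n$.

Given an $r$-stable potential $\phi$, play $\Pi(\phi'(\theta)-Hy_t)$ with $H=\phi''(\theta)$. By (6) and Taylor's theorem, the linearized loss on $I$ is at most
$$\phi(\theta)-\phi(\theta-g_I)+\frac H2\Big(\nu_I^2+(e^{n/r}-1)n^2+\frac{nY^2}{2r}\Big).$$
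Since $\nu_I\ge1$, the bracket is at most $(1+\epsilon)\nu_I^2$ once $r$ is large in terms of $n$ and $\epsilon$. Take such an $r$ that is also at least $40\epsilon^{-3}n\operatorname{lg}^2n$. The proof of Prop. 6 then applies with clock increments $(1+\epsilon)^2\nu_I^2\le4n^2$.

Products of fair laws are fair, so $\sum_I\nu_I^2\le\nu^2$ over any family of disjoint batches. In particular, the cells of some $A_j$ contribute at most $\nu^2/k$. As in App. F.1,
$$R(\mathcal S)\le(1+\epsilon)(1+k^{-1/2})\,\Gamma\nu+O(\sqrt\nu)+O_{\epsilon,k,D}(1).$$
Let $T\to\infty$, and then let $\epsilon\to0$ and $k\to\infty$. ∎

**Proof of Prop. 11.** We use the following theorem of Li & Li (2026). For arbitrarily large $n$, there are acyclic feedback graphs on $n$ rounds whose two-expert minimax regret is at least $c_0n$, for a universal $c_0>0$, while the graphs with every observation reversed admit regret $o(n)$. Their constant is $1/24$, and changing the loss range only rescales it.

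Ordering the rounds topologically turns each graph into a pattern. A pattern and its reversal have the same linked pairs, hence the same value $\rho_n$. Thm. 9 applied to the reversal gives $\rho_n=o(n)$.

To the hard pattern, append rounds that see everything before them, until $T=\lceil n^2/A^2\rceil$. The maximum delay is below $n\le A\sqrt T$. By Lem. 1, $\rho^2=\rho_n^2+T-n\le4T$ for large $n$. The adversary can use zero losses on the new rounds, so the regret is at least $c_0n\ge c_0A\sqrt T/2$. ∎

## I Proof of Prop. 12: Random visibility

On each cell, let $X$ be the symmetric matrix with zero diagonal, entries $+1$ on blind pairs, and entries $-1$ on linked pairs. A symmetric matrix of order at most $\tau$, with zero diagonal and independent uniform signs above it, has operator norm at most $3\sqrt\tau$ except with probability $O(e^{-c'\tau})$ for a universal $c'>0$ (Füredi & Komlós, 1981; Alon et al., 2002). For $C$ large, we have $\tau\ge40$, and the norm bound holds on all cells with probability at least $1-1/(2T)$.

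*Claim 1.* On this event, $K=J-X+3\sqrt\tau\,\mathrm{Id}$ is a kernel on each cell, with diagonal $1+3\sqrt\tau$. Lem. 1 gives $\rho^2\le8T\sqrt\tau$.

On a full cell, the indicator matrix of the blind pairs is $U=\frac12(J-\mathrm{Id}+X)$. It satisfies $U\succeq-2\sqrt\tau\,\mathrm{Id}$, and its entries sum to at least $\frac12(\tau^2-\tau-3\tau^{3/2})\ge\tau^2/4$. So $\Sigma=\mathrm{Id}+U/(2\sqrt\tau)$ is feasible in Lem. 1 and has value at least $\tau^{3/2}/8$. There are at least $T/(2\tau)$ full cells, which gives $\rho^2\ge T\sqrt\tau/16$.

*Claim 2.* The bound of Gatmiry & Schneider (2024) is proportional to the maximum of $\sum_t\mu_t$ subject to $\sum_{t\in P}\mu_t^2\le1$ for every set $P$ of mutually linked rounds. Let $l=\lceil4\log_2T\rceil+1$. Some cell contains $l$ mutually linked rounds with probability at most $T^l2^{-l(l-1)/2}\le1/(2T)$. Otherwise every such set $P$ has at most $2lT/\tau$ elements. The choice $\mu_t=\sqrt{\tau/(2lT)}$ is then feasible and has value $\sqrt{\tau T/(2l)}$.

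*Claim 3.* The kernel $K$ has operator norm at most $\tau+6\sqrt\tau\le2\tau$, so it can serve as $K'$ in App. C with $\epsilon=1$. Step 2 only multiplies it entrywise by a fixed matrix. Its diagonal is deterministic, and $K_{st}=2\,\mathbb I[s\in S_t]$ for $s<t$. So round $t$ needs only $S_t$. ∎
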